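# UNIQUENESS OF STATIONARY POINTS UNDER THE AUBIN PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonically perturbed optimization problems in Banach spaces are studied by comparing the objective values at their stationary points. For $\mathcal C^2$ data and a $\mathcal C^2$-cone reducible constraint set, the Aubin property of the stationary point map is shown to imply its local single-valuedness and Lipschitz continuity. Local optimality, uniqueness of multipliers and compactness are not assumed. The same implication follows for the Karush-Kuhn-Tucker map. For $\mathcal C^{1,1}$ data and any closed convex constraint set, a stationary point map with the Aubin property either is locally single-valued or splits at a linear rate.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y,\mathcal W$ be real Banach spaces and let $K\subset\mathcal Y$ be closed and convex. Our subject is the problem

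$$\text{minimize } f(w,x)+\langle v,x\rangle\ \text{ subject to }\ g(w,x)-u\in K, \tag{1}$$

where $f:\mathcal W\times\mathcal X\to\mathbb R$ and $g:\mathcal W\times\mathcal X\to\mathcal Y$. The parameter is $p=(v,u,w)\in\mathcal X^*\times\mathcal Y\times\mathcal W$. With $L(w,x,y)=f(w,x)+\langle y,g(w,x)\rangle$, the Karush-Kuhn-Tucker (KKT) conditions are

$$v+\nabla_xL(w,x,y)=0,\qquad y\in N_K(g(w,x)-u). \tag{2}$$

Their solutions $(x,y)\in\mathcal X\times\mathcal Y^*$ form the set $S_{\rm KKT}(p)$. The $x$-components form the set $X_{\rm KKT}(p)$ of *stationary points*. After a translation, the reference parameter is $p=0$ and the reference stationary point is $x=0$. We put $\bar s=g(0,0)$ and assume throughout:

(A) *Near $(0,0)$, the functions $f$ and $g$ are Fréchet differentiable in $x$, and $g$, $\nabla_xf$, $\nabla_xg$ are Lipschitz continuous in $(w,x)$.*

A set-valued map $\Gamma$ has the *Aubin property* at $(\bar p,\bar z)\in\operatorname{gph}\Gamma$, with constant $\kappa>0$, if $\bar z$ has a neighborhood $U$ such that

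$$\Gamma(p)\cap U\subset\Gamma(p')+\kappa\|p'-p\|\mathbb B\quad\text{for all } p,p' \text{ near } \bar p. \tag{3}$$

It is *locally single-valued and Lipschitz continuous* around $(\bar p,\bar z)$ if, for some neighborhood $U$ of $\bar z$, the map $p\mapsto\Gamma(p)\cap U$ is a Lipschitz continuous function near $\bar p$. This amounts to the Aubin property together with local uniqueness. We ask when the uniqueness is automatic.

For the KKT map in finite dimensions much is known. Dontchev and Rockafellar [5] showed that uniqueness is automatic when $K$ is polyhedral. Second-order cone and semidefinite programs were treated at local minimizers in [3] and [4]. Ma and Sun [11] then used degree theory to cover all $\mathcal C^2$-cone reducible sets, without optimality and even for nonsymmetric variational inequalities. For composite problems see Gfrerer and Outrata [7].

The Aubin property of $S_{\rm KKT}$ forces the multiplier to be unique [10], so these results do not reach degenerate problems. There one has to work with $X_{\rm KKT}$. Dontchev and Rockafellar [6, Theorem 3.6] proved uniqueness for this map in classical nonlinear programming, under the Mangasarian-Fromovitz condition and the hypothesis that *all nearby stationary points are local minimizers*. For the stability of minimizers in more general models see [1].

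Our main result, Theorem 3.1, removes the optimality hypothesis from that theorem and extends it to all cone reducible sets and all Banach spaces. The proof uses no degree theory. It follows two stationary points along a path of parameters and estimates the difference of their objective values. Section 2 shows, for any $K$, that a suitable tilt of size $r$ makes this difference grow to order $r^2$. Section 3 shows that for cone reducible $K$ and twice differentiable data it must be $o(r^2)$. Section 4 deduces the corresponding theorem for $S_{\rm KKT}$ in Banach spaces.

Products carry the sum norm, $\mathbb B$ is the closed unit ball, and
$$V(p,x)=f(w,x)+\langle v,x\rangle .$$
To *lift* a solution from $p$ to $p'$ means to choose, by (3), a solution for $p'$ at distance at most $\kappa\|p'-p\|$ from it.

## 2. THE SPLITTING OF STATIONARY POINTS

In this section $K$ is any closed convex set. We begin with estimates of a kind familiar from the theory of prox-regular functions [13].

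**Lemma 2.1.** *Let $X_{\rm KKT}$ have the Aubin property at $(0,0)$, or let $S_{\rm KKT}$ have it at $(0,(0,\bar y))$ for some $\bar y$. Then there are $a,\ell>0$ such that the multipliers in (2) are uniformly bounded for $\|p\|,\|x\|\le a$, and any two such solutions $(p,x,y)$, $(p',x',y')$ with $w=w'$ satisfy*

$$V(p',x')-V(p,x)\ge\langle v'-v,x'\rangle-\langle y,u'-u\rangle-\tfrac\ell2\|x'-x\|^2, \tag{4}$$

$$\langle v'-v,x'-x\rangle+\langle y'-y,u'-u\rangle\le\ell\|x'-x\|^2. \tag{5}$$

*In particular, if $p=p'$, then*

$$|V(p,x')-V(p,x)|\le\tfrac\ell2\|x'-x\|^2. \tag{6}$$

**Proof.** Let $c$ be a Lipschitz constant in (A), and fix a small $\beta>0$ with $8c\kappa^2\beta\le1$. For each unit vector $b\in\mathcal Y$, the Aubin property gives $x_b$ with $\|x_b\|\le\kappa\beta$ and $g(0,x_b)+\beta b\in K$.

Let (2) hold with $\|x\|\le\kappa\beta$ and $c\|w\|+\|u\|\le\beta/4$. Since $y$ is normal to $K$,
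$$\beta\langle y,b\rangle\le\langle y,\,g(w,x)-u-g(0,x_b)\rangle .$$
The vector on the right differs from $\nabla_xg(w,x)(x-x_b)$ by at most $2c\kappa^2\beta^2+c\|w\|+\|u\|\le\beta/2$. By (2), therefore,
$$\beta\langle y,b\rangle\le2\kappa\beta\|v+\nabla_xf(w,x)\|+\tfrac\beta2\|y\|.$$
Taking the supremum over $b$ gives $\|y\|\le4\kappa\|v+\nabla_xf(w,x)\|$.

The maps $\nabla_xL(w,\cdot,y)$ thus have a common Lipschitz constant $\ell>0$ near $0$, and
$$L(w,x',y)-L(w,x,y)+\langle v,x'-x\rangle\ge-\tfrac\ell2\|x'-x\|^2 .$$
Normality also gives $\langle y,g(w,x')-g(w,x)\rangle\le\langle y,u'-u\rangle$, and (4) follows. Writing (4) in both orders yields (5) and (6). □

Let $T(v)=X_{\rm KKT}(v,0,0)$ be the set of stationary points under tilt perturbations alone.

**Theorem 2.2.** *Let $X_{\rm KKT}$ have the Aubin property at $(0,0)$ with constant $\kappa$, and let $\ell$ be as in Lemma 2.1. Then exactly one of the following holds:*

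(a) *$X_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(0,0)$;*

(b) *for every sufficiently small $r>0$ there are $v\in2r\mathbb B$ and $x,x'\in T(v)\cap2\kappa r\mathbb B$ such that, with $p=(v,0,0)$,*

$$V(p,x')-V(p,x)\ge\frac{r^2}{8\ell},\qquad\|x'-x\|\ge\frac r{2\ell}. \tag{7}$$

**Proof.** The two statements are incompatible. Suppose that (a) fails. By a *pair* we mean two distinct points $x,x'\in X_{\rm KKT}(p)$. Its *size* is $\max\{\|p\|,\|x\|,\|x'\|\}$ and its *gap* is $\delta=V(p,x')-V(p,x)$. There are pairs of arbitrarily small size, and we may order them so that $\delta\ge0$.

Given a pair and a small $\tau>0$, choose a unit vector $e\in\mathcal X^*$ with $\langle e,x'-x\rangle=\|x'-x\|$. Lift $x,x'$ to points $x_+,x'_+$ for the parameter $p_+=(v+\tau e,u,w)$. By (4),
$$V(p_+,x'_+)-V(p,x')\ge\tau\langle e,x'\rangle-(\kappa+\tfrac12\ell\kappa^2)\tau^2,$$
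$$V(p,x)-V(p_+,x_+)\ge-\tau\langle e,x\rangle-\tfrac12\ell\kappa^2\tau^2 .$$
With $\mu=\kappa+\ell\kappa^2$, the new gap therefore satisfies

$$\delta_+\ge\delta+\tau\|x'-x\|-\mu\tau^2. \tag{8}$$

One sufficiently short step makes the gap positive, leaves $(u,w)$ unchanged, and changes the size as little as we wish.

Now start from a pair of size at most $\varepsilon$ with gap $\delta_0>0$, and take $N$ steps of length $\tau=r/N$. For small $\varepsilon$ and $r$, all points stay where (3) and Lemma 2.1 apply. Put $\lambda_j=(2\ell\delta_j)^{1/2}$, and choose $N$ so large that $(2\ell\mu+\frac14)\tau\le\lambda_0$. By (6), the points of the $j$th pair are at least $\lambda_j/\ell$ apart. As long as $\lambda_j\ge\lambda_0$, inequality (8) gives
$$2\ell\delta_{j+1}\ge\lambda_j^2+2\tau\lambda_j-2\ell\mu\tau^2\ge(\lambda_j+\tau/2)^2 .$$
By induction $\lambda_N\ge r/2$. The last pair thus satisfies both inequalities in (7). It has the original $(u,w)$, and
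$$\|v\|\le\varepsilon+r,\qquad\|x\|,\|x'\|\le\varepsilon+\kappa r .$$

It remains to remove $(u,w)$. Lifting the last pair to $(v,0,0)$ moves each point by at most $\kappa\varepsilon$, so the points remain distinct if $\varepsilon<r/(4\kappa\ell)$. Hence there are pairs of arbitrarily small size with $(u,w)=(0,0)$. Repeating the construction from one of these, with $\varepsilon\le\min\{1,\kappa\}r$, proves (b). □

Under the Aubin property, then, uniqueness up to first order implies exact uniqueness. The graphical derivative $DT(0|0)$ is the map whose graph is the outer limit of $r^{-1}\operatorname{gph}T$ as $r\downarrow0$. The map $T$ is *proto-differentiable* at $(0,0)$ when this is a full limit.

**Corollary 2.3.** *The following are equivalent:*

(i) *$X_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(0,0)$;*

(ii) *$X_{\rm KKT}$ has the Aubin property at $(0,0)$ with some constant $\kappa$, and*
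$$\liminf_{r\downarrow0}\ \frac1r\sup_{\|v\|\le2r}\operatorname{diam}\big(T(v)\cap2\kappa r\mathbb B\big)=0 .$$

*If $\mathcal X=\mathbb R^n$ and $T$ is proto-differentiable at $(0,0)$, they are also equivalent to:*

(iii) *$X_{\rm KKT}$ has the Aubin property at $(0,0)$, and $DT(0|0)$ is single-valued.*

**Proof.** The equivalence of (i) and (ii) is immediate from Theorem 2.2. Under (i), the sets $r^{-1}\operatorname{gph}T$ agree on bounded sets, for small $r$, with graphs of uniformly Lipschitz functions. Their limit is then the graph of a function, which gives (iii). If alternative (b) holds in $\mathbb R^n$, a cluster point of $(v,x,x')/r$ exhibits two distinct elements in one value of $DT(0|0)$. Thus (iii) implies (i). □

Inversion theorems that test a first-order model at one point are known for semismooth equations [8] and for definable prox-regular subdifferentials [12]. They rely on degree theory and on structure throughout a neighborhood. Here (A) and the convexity of $K$ take the place of that structure.

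**Corollary 2.4.** *Let $\mathcal X=\mathbb R^n$ and let $X_{\rm KKT}$ have the Aubin property at $(0,0)$. There is $a'>0$ with the following property. For each $(u,w)$ of norm less than $a'$ and almost every $v$ of norm less than $a'$, the map $X_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(p,x)$ for every $x\in X_{\rm KKT}(p)$ with $\|x\|<a'$.*

**Proof.** Use the Euclidean norm, take $a'$ small, and fix $(u,w)$. Let $\Gamma$ be the set of $(v,x)$ with $\|v\|,\|x\|<a'$ and $x\in X_{\rm KKT}(v,u,w)$. On $\Gamma$ put $z=2\ell x-v$. By (5),
$$\langle z'-z,x'-x\rangle\ge\ell\|x'-x\|^2 .$$
Hence $x=\xi(z)$ for a Lipschitz function $\xi$, which we extend to $\mathbb R^n$, and $v=\varphi(z):=2\ell\xi(z)-z$. By Rademacher's theorem $\varphi$ is differentiable outside a null set $Z$, and $\varphi(Z)$ is also null.

Let $(v,x)\in\Gamma$ with $v\notin\varphi(Z)$. For each $e$, the Aubin property gives $z_t=z+O(t)$ with $\varphi(z_t)=v+te$. So $\nabla\varphi(z)$ is onto and hence invertible. Two points of $\Gamma$ within $O(r)$ of $(v,x)$ that have the same first component are therefore $o(r)$ apart. Corollary 2.3, applied at $(p,x)$, finishes the proof. □

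Alternative (b) does occur, as is known from Kummer's piecewise quadratic example in [9]. For a short example of the same kind, take no constraints and $f=\rho^2\cos3\theta$ in polar coordinates on $\mathbb R^2$. Away from the origin the Hessian is bounded and has determinant $-14\cos^23\theta-9\sin^23\theta\le-9$, while $\|\nabla f\|\ge2\rho$. Thus $\nabla f$ is a covering of the punctured plane whose local inverses have uniformly bounded derivatives, and $T$ has the Aubin property. But $\nabla f(-x)=\nabla f(x)$.

## 3. CONE REDUCIBLE CONSTRAINTS

Following [2, Definition 3.135], we call $K$ *$\mathcal C^2$-cone reducible* at $\bar s$ if there are a closed convex cone $C$ in a Banach space $E$, a neighborhood $O$ of $\bar s$, and a $\mathcal C^2$ map $\Xi:O\to E$ such that
$$\Xi(\bar s)=0,\qquad\Xi'(\bar s)\text{ is onto},\qquad K\cap O=\{s\in O\mid\Xi(s)\in C\}.$$
We do not need $C$ to be pointed. Polyhedra, second-order cones and cones of semidefinite matrices are reducible at all their points. Every closed convex cone is reducible at the origin, and the property passes to finite products.

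We use two standard consequences of the surjectivity of $\Xi'(\bar s)$; see [2, Sections 2.3 and 3.4.4]. There is a constant $\gamma$ such that, for $s$ near $\bar s$ and $c$ near $0$,

$$\operatorname{dist}(s,\Xi^{-1}(c))\le\gamma\|\Xi(s)-c\|. \tag{9}$$

Also, for $s\in K$ near $\bar s$, the vectors $y\in N_K(s)$ are exactly those of the form

$$y=\Xi'(s)^*\eta\quad\text{with }\eta\in C^\circ,\ \ \langle\eta,\Xi(s)\rangle=0, \tag{10}$$

where $C^\circ$ is the polar cone. The *reduced multiplier* $\eta$ is determined by $s$ and $y$, and $\|\eta\|\le\gamma\|y\|$.

**Theorem 3.1.** *In addition to (A), let $f(0,\cdot)$ and $g(0,\cdot)$ be twice Fréchet differentiable at $0$, and let $K$ be $\mathcal C^2$-cone reducible at $\bar s$. Then the following are equivalent:*

(i) *$X_{\rm KKT}$ has the Aubin property at $(0,0)$;*

(ii) *$X_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(0,0)$.*

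These properties imply neither optimality nor uniqueness of the multiplier. For instance, let $f(x)=-\frac12x_1^2-x_2$, and require $x_2I-u$ to be negative semidefinite, where $u$ is a symmetric matrix of order at least two. For small $v$ the only stationary point is $(v_1,\lambda_{\min}(u))$. It is not a local minimizer, and at $p=0$ every positive semidefinite matrix of trace one is a multiplier.

Only (i) $\Rightarrow$ (ii) needs proof, and we assume (i) for the rest of the section. Since we have to exclude alternative (b) of Theorem 2.2, we fix $w=0$ and omit it. Put
$$B=g'(0),\qquad\Theta=\Xi''(\bar s).$$

Fix a sequence $r=r_k\downarrow0$. Points, parameters and multipliers below are sequences indexed by $k$. We suppress this index and ignore finitely many terms. The symbols $O$ and $o$ refer to $k\to\infty$, with the auxiliary numbers $t,m,N,\varepsilon$ held fixed.

A sequence $P=(v,u,x,y)$ of solutions of (2) is *admissible* if $v,u,x=O(r)$. With it we associate
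$$s=g(x)-u,\qquad\sigma=s-\bar s=O(r),$$
and the reduced multiplier $\eta$, which is bounded by Lemma 2.1. Primes and tildes on $P$ carry over to these quantities. An admissible sequence can be lifted to any parameters of order $O(r)$, and the result, with any choice of multipliers, is admissible.

We can also *scale* $P$ by a number $t\ge0$. Since $\Xi(\bar s+t\sigma)=t\,\Xi(s)+O(r^2)$, estimate (9) gives $s^t\in K$ with
$$\Xi(s^t)=t\,\Xi(s),\qquad s^t=\bar s+t\sigma+O(r^2).$$
We take $s^1=s$. Define
$$u^t=g(x)-s^t,\qquad y^t=\Xi'(s^t)^*\eta,\qquad v^t=-f'(x)-g'(x)^*y^t .$$
By (10), $(v^t,u^t,x,y^t)$ solves (2). It is admissible, it has the same $x$ and $\eta$ as $P$, and for every $d=O(r)$,

$$u^t=u+(1-t)\sigma+O(r^2),\qquad\langle v^t-v,d\rangle=(1-t)\langle\eta,\Theta(\sigma,Bd)\rangle+o(r^2). \tag{11}$$

The main difficulty is that lifting gives no control of the multipliers. The first lemma recovers one-sided control, in one prescribed direction, at a cost of $o(r)$.

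**Lemma 3.2.** *Let $P=(v,u,x,y)$ and $P'=(v',u',x',y')$ be admissible with $u-u'=o(r)$, and let $c$ be a bounded sequence in $E$. Then there is an admissible $\tilde P=(v,\tilde u,\tilde x,\tilde y)$ such that*
$$\tilde u=u+o(r),\qquad\tilde x=x+o(r),\qquad\langle\tilde\eta,c\rangle\le\langle\eta',c\rangle+o(1).$$

**Proof.** Choose a bounded sequence $b$ with $\Xi'(\bar s)b=c$. Put $\alpha=\|u-u'\|+r^2$ and $\beta=(r\alpha)^{1/2}$, so that $\beta=o(r)$ and $\alpha=o(\beta)$. Let $\tilde P$ be a lift of $P$ to $(v,u+\beta b)$. Inequality (5) for $\tilde P$ and $P'$ gives
$$\langle\tilde y-y',\beta b+u-u'\rangle\le O(r^2).$$
The multipliers are bounded, so $\langle\tilde y-y',b\rangle\le O(\alpha/\beta)=o(1)$. By (10), the left side equals $\langle\tilde\eta-\eta',c\rangle+O(r)$. □

We say that $\tilde P$ is obtained by *adjusting $P$ against $P'$*. Adjustment does not change $v$. Replacing $c$ by $-c$ gives the opposite inequality.

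The next lemma shows that two stationary points for the same parameter give the same curvature term in (11), even when their multipliers are far apart.

**Lemma 3.3.** *Let $P=(v,u,x,y)$ and $P'=(v,u,x',y')$ be admissible, and let $d=x'-x$. Then*
$$\langle\eta-\eta',\Theta(\sigma,Bd)\rangle=o(r^2).$$

**Proof.** Put $c=r^{-2}\Theta(\sigma,Bd)$. Let $\alpha$ be the larger and $\beta$ the smaller of $\langle\eta,c\rangle$ and $\langle\eta',c\rangle$. We must show that $\alpha-\beta\to0$.

For $t\in\{1,2\}$, say that an admissible $\tilde P$ is *at level $t$* if
$$\tilde x=x+o(r),\qquad\tilde u=u+(1-t)\sigma+o(r).$$
In that case $\tilde\sigma=t\sigma+o(r)$. Adjustment preserves the level. By (11):

- scaling by $2$ takes level 1 to level 2 and adds $-r^2\langle\tilde\eta,c\rangle+o(r^2)$ to $\langle\tilde v,d\rangle$;
- scaling by $\frac12$ takes level 2 to level 1 and adds $r^2\langle\tilde\eta,c\rangle+o(r^2)$ to $\langle\tilde v,d\rangle$.

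Any sequence at level 1 can be adjusted against a termwise choice between $P$ and $P'$. We can thereby arrange either $\langle\tilde\eta,c\rangle\ge\alpha-o(1)$ or $\langle\tilde\eta,c\rangle\le\beta+o(1)$. Adjusting $P$ in the second way and scaling by $2$ produces a sequence $R$ at level 2 whose reduced multiplier satisfies the second inequality. Any sequence at level 2 can then be made to satisfy that inequality by adjustment against $R$.

Consider the following cycle, starting at level 1. Adjust so that $\langle\tilde\eta,c\rangle\ge\alpha-o(1)$ and scale by $2$. Then adjust so that $\langle\tilde\eta,c\rangle\le\beta+o(1)$ and scale by $\frac12$. Starting from $P$, after $m$ cycles we reach a sequence $\tilde P$ at level 1 with
$$\langle v-\tilde v,d\rangle\ge m(\alpha-\beta)r^2-o(r^2).$$

Lift $P'$ to $(v,\tilde u)$, obtaining a point $x''=x'+o(r)$. Since $x''$ and $\tilde x$ belong to the same $\tilde u$, inequality (5) gives
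$$\langle v-\tilde v,x''-\tilde x\rangle\le\ell\|x''-\tilde x\|^2 .$$
Here $x''-\tilde x=d+o(r)$ and $v-\tilde v=O(r)$. Consequently
$$m\,\limsup(\alpha-\beta)\le\ell\,\limsup\big(\|d\|^2/r^2\big)<\infty .$$
As $m$ is arbitrary, the lemma follows. □

We next show that a stationary point at the vertex of the reduced cone is unique up to first order. Parameters with a single solution also play a part in [11], where they serve to compute a degree.

**Lemma 3.4.** *Let $P=(v,u,x,y)$ and $P'=(v,u,x',y')$ be admissible, with $\Xi(s)=0$. Then $x'-x=o(r)$.*

**Proof.** Put $d=x'-x$ and $G(x,u)=\Xi(g(x)-u)$, and define the symmetric bilinear maps
$$H=\nabla^2_{xx}G(0,0),\qquad A=f''(0)+\langle\eta',H(\cdot,\cdot)\rangle .$$
By (10), the first condition in (2) reads

$$v+f'(x)+\nabla_xG(x,u)^*\eta=0. \tag{12}$$

Because $G(x,u)=0$, every element of $C^\circ$ is complementary to $G(x,u)$. Hence $x$ is stationary, with reduced multiplier $\eta'$, for the parameter $(\hat v,u)$ given by
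$$\hat v=-f'(x)-\nabla_xG(x,u)^*\eta' .$$
Comparison with (12) for $P'$ yields

$$\hat v-v=A(d,\cdot)+o(r). \tag{13}$$

In particular, these solutions form an admissible sequence $\hat P$.

Fix $\varepsilon>0$, and choose unit vectors $e\in\mathcal X^*$ with $\langle e,d\rangle=\|d\|$. Lift $\hat P$ to $(\hat v-\varepsilon re,u)$, obtaining a point $x+h$ with $\|h\|\le\kappa\varepsilon r$. Inequality (5) for this lift and $P$ gives
$$\langle\hat v-\varepsilon re-v,h\rangle\le\ell\|h\|^2 .$$
With $\mu=\kappa+\ell\kappa^2$, it follows from (13) that

$$A(d,h)\le\mu\varepsilon^2r^2+o(r^2). \tag{14}$$

Adjust the lift against $\hat P$ to obtain $\tilde P$ with $\tilde x=x+h+o(r)$, $\tilde u=u+o(r)$, and

$$\big\langle\tilde\eta-\eta',\,H(h,d)-\tfrac12H(d,d)\big\rangle\le o(r^2). \tag{15}$$

Subtract (12) for $\hat P$ from (12) for $\tilde P$, and apply the result to $d$:
$$\varepsilon r\|d\|=A(h,d)+\big\langle\tilde\eta-\eta',\,\nabla_xG(x,u)d+H(h,d)\big\rangle+o(r^2).$$
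Since $G(x,u)=0$, we have
$$\nabla_xG(x,u)d=G(x',u)-\tfrac12H(d,d)+o(r^2).$$
Moreover $\langle\tilde\eta,G(x',u)\rangle\le0=\langle\eta',G(x',u)\rangle$. Using (15), the symmetry of $A$, and (14), we conclude that
$$\varepsilon r\|d\|\le\mu\varepsilon^2r^2+o(r^2).$$
Thus $\limsup\|d\|/r\le\mu\varepsilon$ for every $\varepsilon>0$. □

**Proof of Theorem 3.1.** Suppose (ii) fails. Theorem 2.2 provides admissible sequences $P=(v,u,x,y)$ and $P'=(v,u,x',y')$ whose gap satisfies

$$\delta_0\ge r^2/(8\ell). \tag{16}$$

We scale $P$ down to the vertex, let $P'$ follow by lifting, and show that the gap essentially cannot decrease.

Fix an integer $N\ge1$ and put $t_j=1-j/N$ for $j=0,\dots,N$. Let $P_j$ be $P$ scaled by $t_j$. Denote its parameter by $p_j=(v_j,u_j)$, and write $s_j=s^{t_j}$. Starting from $P'_0=P'$, lift successively to $p_1,\dots,p_N$ to obtain admissible sequences $P'_j=(v_j,u_j,x'_j,y'_j)$. Set
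$$d_j=x'_j-x,\qquad\delta_j=V(p_j,x'_j)-V(p_j,x),\qquad q_j=s_{j+1}-s_j=u_j-u_{j+1}.$$
Below, $M$ denotes constants independent of $k$, $j$ and $N$. We have $q_j=-\sigma/N+O(r^2)$, so for large $k$,
$$\|q_j\|+\|v_{j+1}-v_j\|+\|x'_{j+1}-x'_j\|\le Mr/N .$$

Apply (4) to $P'_j$ and $P'_{j+1}$, and subtract the identity $V(p_{j+1},x)-V(p_j,x)=\langle v_{j+1}-v_j,x\rangle$. This gives

$$\delta_{j+1}-\delta_j\ge\langle v_{j+1}-v_j,d_j\rangle+\langle y'_j,q_j\rangle-Mr^2/N^2. \tag{17}$$

By (11), the first term on the right equals
$$N^{-1}\langle\eta,\Theta(\sigma,Bd_j)\rangle+o(r^2).$$

The second term is $\langle\eta'_j,\Xi'(s'_j)q_j\rangle$, where $s'_j=g(x'_j)-u_j=s_j+Bd_j+O(r^2)$. Hence
$$\Xi'(s'_j)q_j=\Xi'(s_j)q_j-N^{-1}\Theta(\sigma,Bd_j)+o(r^2).$$
The vector $\Xi'(s_j)q_j$ lies within $Mr^2/N^2$ of $\Xi(s_{j+1})-\Xi(s_j)=-N^{-1}\Xi(s)$. Since $\Xi(s)\in C$ and $\eta'_j\in C^\circ$, we obtain
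$$\langle y'_j,q_j\rangle\ge-N^{-1}\langle\eta'_j,\Theta(\sigma,Bd_j)\rangle-Mr^2/N^2-o(r^2).$$

Substituting in (17) gives
$$\delta_{j+1}-\delta_j\ge N^{-1}\langle\eta-\eta'_j,\Theta(\sigma,Bd_j)\rangle-Mr^2/N^2-o(r^2).$$
For $j<N$ we have $s_j-\bar s=t_j\sigma+O(r^2)$ with $t_j>0$. Lemma 3.3, applied to $P_j$ and $P'_j$, therefore shows that the first term on the right is $o(r^2)$. Summation over $j$ yields
$$\delta_0\le\delta_N+Mr^2/N+o(r^2).$$

Finally, $\Xi(s_N)=0$. So $d_N=o(r)$ by Lemma 3.4, and $\delta_N=o(r^2)$ by (6). Thus $\limsup\delta_0/r^2\le M/N$ for every $N$, which contradicts (16). □

Neither added assumption in Theorem 3.1 can simply be omitted. For twice differentiability this is shown by the example at the end of Section 2. For reducibility it follows from the example in [11, Section 5], with $g(x)=x$, because the Aubin property persists under smooth perturbations.

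## 4. THE KKT MAP

For any closed convex $K$, the uniqueness question for $S_{\rm KKT}$ reduces to the one for $X_{\rm KKT}$. In finite dimensions, the uniqueness of the multiplier in the next lemma is due to Klatte and Kummer [10].

**Lemma 4.1.** *Let $S_{\rm KKT}$ have the Aubin property at $(0,(0,\bar y))$. Then every $(p,x)\in\operatorname{gph}X_{\rm KKT}$ near $(0,0)$ has exactly one multiplier $y$, and $\|y-\bar y\|\le M(\|p\|+\|x\|)$ for a constant $M$. Moreover, $X_{\rm KKT}$ has the Aubin property at $(0,0)$.*

**Proof.** Let $y$ be any multiplier for $(p,x)$. Take a small $\beta>\|p\|+\|x\|$ and a unit vector $b\in\mathcal Y$. There is $(\tilde x,\tilde y)\in S_{\rm KKT}(v,u+\beta b,w)$ within distance $2\kappa\beta$ of $(0,\bar y)$. By (5),
$$\beta\langle\tilde y-y,b\rangle\le\ell(1+2\kappa)^2\beta^2 .$$
Hence $\|y-\bar y\|\le(2\kappa+\ell(1+2\kappa)^2)\beta$, which proves the estimate. Every nearby stationary point thus belongs to a KKT pair near $(0,\bar y)$, so $X_{\rm KKT}$ inherits the Aubin property.

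Let $y'$ be another multiplier for $(p,x)$. For arbitrarily small $\beta>0$, lift $(x,y')$ to a KKT pair $(\tilde x,\tilde y)$ for $(v,u+\beta b,w)$. Then (5) gives $\beta\langle\tilde y-y,b\rangle\le\ell\kappa^2\beta^2$, whence
$$\langle y'-y,b\rangle\le(\kappa+\ell\kappa^2)\beta .$$
Since $\beta$ and $b$ are arbitrary, $y'=y$. □

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, let $(0,\bar y)\in S_{\rm KKT}(0)$. Then the following are equivalent:*

(i) *$S_{\rm KKT}$ has the Aubin property at $(0,(0,\bar y))$;*

(ii) *$S_{\rm KKT}$ is locally single-valued and Lipschitz continuous around $(0,(0,\bar y))$.*

**Proof.** Assume (i). By Lemma 4.1 and Theorem 3.1, the stationary point is locally unique. By Lemma 4.1 its multiplier is unique too. Together with (i), this gives (ii). The converse is immediate. □

For $\mathcal C^2$ data, property (ii) is equivalent to strong regularity in the sense of Robinson [14]; see [2, Theorem 5.13]. In finite dimensions, Theorem 4.2 thus recovers the result of Ma and Sun [11] for KKT systems over cone reducible sets. In infinite dimensions the restriction to optimization problems matters. If $R$ is the backward shift on square-summable sequences, the solution map of $v+Rx=0$ has the Aubin property, yet each of its values is a line.

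Pointwise inequality constraints in function spaces need not be cone reducible. For them, Section 2 and Lemma 4.1 still apply, but we do not prove that the Aubin property alone gives uniqueness.
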